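\documentclass[12pt,reqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\begin{center}
{\Large\bf On weight criteria for the strong convergence of an iteration
for total asymptotically nonexpansive mappings:\\[1mm]
tempered weights and commuting families}\\[6mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Mukhamedov and Saburov proved the strong convergence of a two-step
iteration for finitely many continuous total asymptotically
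($I$-)nonexpansive mappings with a common fixed point, one of the
mappings being compact. They assumed uniform convexity, linear growth
of the gauge functions, summable asymptotic constants, and weights
bounded away from zero. We show that local uniform convexity suffices,
that the growth condition can be deleted, and that the constants need
only be summable against the weights. In this setting we determine, in
two situations, exactly which weights guarantee convergence to a common
fixed point. First, let the weights be tempered (for instance, of
bounded variation), and suppose either that the current iterate keeps a
share bounded away from zero in both steps, or that the coefficients
converge and the weights are mutually comparable. Then the condition is
that every weight has a divergent sum. Second, let the mappings commute.
Then the weights may be arbitrary, strict convexity suffices, and the
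condition is an explicit series test on a torus. For noncommuting
mappings, examples show that strict convexity is not enough and that
temperedness cannot be dropped.
\vskip 0.3cm \noindent
{\it Mathematics Subject Classification}: 47H09; 47H10; 47J26; 46B20
\end{abstract}

\section{Introduction}

In what follows $X$ is a real Banach space and $K\subset X$ is nonempty,
closed and convex. We write $F(S)$ for the fixed point set of a mapping
$S:K\to K$. We begin with the classes of mappings to be studied.

\begin{definition}
Let $T,I:K\to K$. The mapping $T$ is
\begin{itemize}
\item[(i)] {\it asymptotically nonexpansive}, if $T^n$ is
$k_n$-Lipschitz for some $k_n\to1$;
\item[(ii)] {\it total asymptotically $I$-nonexpansive}, if
\begin{equation}\label{total}
\|T^nx-T^ny\|\le\|I^nx-I^ny\|+\mu_n\phi(\|I^nx-I^ny\|)+\lambda_n
\end{equation}
for all $x,y\in K$ and $n\ge1$, where the {\it constants}
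$\mu_n,\lambda_n\ge0$ tend to $0$ and the {\it gauge}
$\phi:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing
with $\phi(0)=0$;
\item[(iii)] {\it total asymptotically nonexpansive}, if (ii) holds with
$I=\id$;
\item[(iv)] {\it compact}, if it takes bounded sets to relatively
compact sets.
\end{itemize}
\end{definition}

Class (i) is due to Goebel and Kirk \cite{GK}. Schu \cite{Schu}
approximated fixed points of such mappings by the process
\begin{equation}\label{schu}
x_{n+1}=(1-a_n)x_n+a_nT^nx_n,
\end{equation}
with $a_n$ bounded away from $0$ and $1$; see also Rhoades \cite{Rh}.
Alber, Chidume and Zegeye \cite{ACZ} introduced class (iii), and Chidume
and Ofoedu \cite{CO1,CO2} treated finite families in it. Mukhamedov and
Saburov \cite{MS} introduced class (ii), together with the scheme
\begin{equation}\label{scheme}
y_n=\beta_{0n}x_n+\sum_{i=1}^m\beta_{in}I_i^nx_n,\qquad
x_{n+1}=\alpha_{0n}x_n+\sum_{i=1}^m\alpha_{in}T_i^ny_n .
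\end{equation}
Here the {\it coefficients} $\alpha_{jn},\beta_{jn}$ lie in $[0,1]$, and
$\sum_{j=0}^m\alpha_{jn}=\sum_{j=0}^m\beta_{jn}=1$.

In the main theorem of \cite{MS}, each $I_i$ is total asymptotically
nonexpansive and each $T_i$ is total asymptotically $I_i$-nonexpansive.
All these mappings are continuous, one of them is compact, and
$$F:=\bigcap_{i=1}^m\big(F(T_i)\cap F(I_i)\big)\ne\emptyset.$$
The theorem asserts that $\{x_n\}$ converges strongly to a point of $F$,
provided that
\begin{itemize}
\item[(M1)] $X$ is uniformly convex;
\item[(M2)] every gauge satisfies $\phi(t)=O(t)$ as $t\to\infty$;
\item[(M3)] the constants of every mapping are summable;
\item[(M4)] all coefficients lie in a compact subinterval of $(0,1)$.
\end{itemize}
The same four kinds of assumption are made in \cite{CO2} and in the
later extension to hyperbolic spaces \cite{FKK}. Kim \cite{Kim} replaced
uniform convexity by strict convexity for one mapping, which is
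asymptotically nonexpansive in the intermediate sense and has relatively
compact range. For the ordinary Mann iteration of a nonexpansive
mapping, the usual substitute for (M4) is Groetsch's condition
$\sum a_n(1-a_n)=\infty$ \cite{Gr}. That condition is not sufficient for
\eqref{schu}: the steps may be concentrated on those $n$ for which $T^n$
is close to the identity.

Our aim is to delete (M2), to weaken (M1) and (M3), and to replace (M4)
by conditions that are necessary as well as sufficient. Put
$$s_n=1-\alpha_{0n},\qquad \gamma_{jn}=s_n\beta_{jn}.$$
The $2m+2$ sequences $\alpha_j=\{\alpha_{jn}\}_n$ and
$\gamma_j=\{\gamma_{jn}\}_n$, $0\le j\le m$, are called the
{\it weights}. For $i\ge1$ we call $\alpha_i$ the weight of $T_i$ and
$\gamma_i$ the weight of $I_i$. A {\it trajectory} is a sequence
$\{x_n\}_{n\ge N}$ satisfying \eqref{scheme}, where $N\ge1$ and
$x_N\in K$ are arbitrary. For $S:K\to K$ let
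$$\nu_n(S)=\sup\big\{\|S^nx-S^ny\|-\|x-y\|:\ x,y\in K,\ \|x-y\|\le1\big\}\ge0.$$

\begin{definition}
A system $\{T_i,I_i\}_{i=1}^m$ of self-mappings of $K$ is
{\it admissible} for given coefficients if all its mappings are
continuous and total asymptotically nonexpansive, $F\ne\emptyset$, and
\begin{equation}\label{kappa}
\sum_n\kappa_n<\infty,\qquad\text{where}\quad
\kappa_n=\sum_{i=1}^m\big(\alpha_{in}\nu_n(T_i)+\gamma_{in}\nu_n(I_i)\big).
\end{equation}
\end{definition}

By Lemma \ref{gauge} below, the systems of \cite{MS} which satisfy (M3)
are admissible, whatever their gauges are.

\begin{definition}
A sequence $\{a_n\}\subset[0,1]$ is {\it tempered} if there are $C\ge1$
and a summable sequence $c_n\ge0$ such that
\begin{equation}\label{temp}
a_n\le C(a_{n-1}+a_{n+1})+c_n,\qquad n\ge2.
\end{equation}
Two sequences $\{a_n\}$, $\{b_n\}$ are {\it comparable} if $a_n=O(b_n)$
or $b_n=O(a_n)$.
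\end{definition}

Temperedness only excludes isolated spikes. It holds for sequences
bounded away from zero, for sequences of bounded variation, and for all
sequences with $a_{2j-1}=a_{2j}$.

The main result is Theorem \ref{main}. It concerns tempered weights that
satisfy one of the following conditions:
\begin{itemize}
\item[(A)] $\liminf_n\alpha_{0n}>0$ and $\liminf_n\beta_{0n}>0$;
\item[(B)] all coefficients converge as $n\to\infty$, and any two
weights are comparable.
\end{itemize}
Consider admissible systems with one compact mapping in locally
uniformly convex spaces. The theorem says that all trajectories of all
such systems converge to common fixed points {\it if and only if each
weight has a divergent sum}. Case (A) contains (M4), and it lets the
weights of the mappings vanish at unrelated rates. In case (B) the
coefficients of $x_n$ may vanish too.

For commuting mappings we obtain a criterion with no restriction on the
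weights. To cover the special cases of \eqref{scheme} at once, fix a
{\it pattern}: an integer $r\ge1$ and indices
$\tau(i),\iota(i)\in\{0,\dots,r\}$, $1\le i\le m$, among which each of
$1,\dots,r$ occurs. A system has this pattern if $T_i=S_{\tau(i)}$ and
$I_i=S_{\iota(i)}$ for some mappings $S_1,\dots,S_r$ and $S_0=\id$.
Taking $r=2m$ imposes no restriction, while $r=m=1$, $\tau(1)=1$,
$\iota(1)=0$ gives \eqref{schu}. Let $\mathbb T$ be the unit circle. For
$\omega\in\mathbb T^r$, with $\omega_0=1$, put
$$
P_n(\omega)=\alpha_{0n}+\Big(\sum_{i=1}^m\alpha_{in}\omega_{\tau(i)}^n\Big)
\Big(\beta_{0n}+\sum_{i=1}^m\beta_{in}\omega_{\iota(i)}^n\Big).
$$
Theorem \ref{comm} concerns commuting admissible systems with one
compact mapping in strictly convex spaces. For them the exact condition
is
\begin{equation}\label{test}
\sum_n\big(1-|P_n(\omega)|\big)=\infty\qquad
\text{for all }\omega\in\mathbb T^r\setminus\{(1,\dots,1)\}.
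\end{equation}

Two examples explain why the noncommuting case needs stronger
hypotheses. In both of them $m=2$ and $I_1=I_2=\id$.

\medskip
{\bf Example 1} (strict convexity is not enough). Let $K=X=\ell_1$, with
unit vectors $\e_0,\e_1,\dots$ and the equivalent norm
$$\|x\|^2=\|x\|_1^2+\sum_{k\ge1}4^{-k}x(k)^2 .$$
Suppose that $\|x\|=\|y\|=\|(x+y)/2\|$. Each summand above is convex, so
$x(k)=y(k)$ for $k\ge1$ and $\|x\|_1=\|y\|_1=\|(x+y)/2\|_1$. Hence also
$x(0)=y(0)$, and $X$ is strictly convex.

Let $T_1x=(\sum_kx(k))\e_0$, and let $T_2$ be the right shift. Then
$T_1$ is compact and nonexpansive, $\|T_2^n\|^2\le1+4^{-n}$, and
$F=\{0\}$. Both mappings preserve the hyperplane $\sum_kx(k)=1$.
Consequently, for any coefficients, a trajectory starting at $\e_0$
satisfies $\|x_n\|\ge1$ for all $n$.

\medskip
{\bf Example 2} (temperedness cannot be dropped). Let $K=X$ be the
Euclidean space $\mathbb R^3$ with orthonormal basis $\e_1,\e_2,\e_3$.
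Let $T_i$ be the rotation about $\e_i$ by an angle $\theta$ with
$\theta/\pi$ irrational. Then $F=\{0\}$. Take $\beta_{jn}=1/3$. At step
$n$ we either do nothing ($\alpha_{0n}=1$) or {\it use} one $T_i$
($\alpha_{0n}=\alpha_{in}=1/2$).

If $n\theta\equiv t\pmod{2\pi}$, then $(\id+T_i^n)/2$ fixes $\e_i$ and
acts on $\e_i^\perp$ as $\cos(t/2)$ times the rotation by $t/2$. Every
tail of $\{n\theta\}$ is dense modulo $2\pi$. So we may use $T_i$ at $q$
steps with $t$ as close as we like to $\pi/q$ (or to $-\pi/q$), doing
nothing in between. Since $\cos^q(\pi/2q)\to1$, a block of steps
beginning at any given index can approximate either quarter turn about
$\e_i$ arbitrarily well. A quarter turn about $\e_2$ followed by one
about $\e_1$ carries $\e_1$ to $\e_2$, and their inverses carry it back.

Now proceed in rounds. In the $j$th round we use $T_1$ at two
consecutive steps, carry $\e_1$ approximately to $\e_2$, use $T_2$ at
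two consecutive steps, and carry $\e_2$ approximately to $\e_1$. The
round acts as a linear operator $W_j$ of norm at most $1$, and we can
arrange that $\|W_j\e_1-\e_1\|\le2^{-j-1}$. Then
$\|W_j\cdots W_1\e_1-\e_1\|\le1/2$ for all $j$, so the trajectory with
$x_1=\e_1$ does not tend to $0$.

Nevertheless (A) holds and all weights have divergent sums. Condition
\eqref{test} also holds for the pattern $r=2$, $\tau(i)=i$,
$\iota(i)=0$, because $\omega_i^n$ and $\omega_i^{n+1}$ cannot both be
at distance less than $|\omega_i-1|/2$ from $1$.

\medskip
The proofs adapt several known ideas. The subdivision in Lemma
\ref{gauge} is the Corson--Klee argument that uniformly continuous
mappings on convex sets are Lipschitz for large distances; see
\cite[Chapter 1]{BL}. The passage to affine isometries on a limit set
goes back to Edelstein \cite{Ed} and to Dafermos and Slemrod \cite{DS}.
For related ergodic theorems on commuting asymptotically nonexpansive
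mappings, see \cite{TZ}. The device of trapping a sequence near a
cluster point, by separating the mappings that fix this point from those
that do not, comes from the theory of random products and
block-iterative projections; see Bruck \cite{Br}, Aharoni and Censor
\cite{AC}, and Dye, Khamsi and Reich \cite{DKR}. In our setting the
powers of a mapping may almost fix a point that the mapping itself
moves, and this is where temperedness enters.

\section{Preliminaries}

The space $X$ is {\it locally uniformly convex} if $\|w_n\|\to\|z\|$ and
$\|z+w_n\|\to2\|z\|$ imply $w_n\to z$. This property lies between
uniform and strict convexity. It does not imply reflexivity: by Kadec's
theorem, every separable Banach space has an equivalent norm of this
kind (see \cite{DGZ}). We shall use it in the following form.

\begin{lemma}\label{lur}
Let $X$ be locally uniformly convex and $\|z\|=d>0$. For every $\ve>0$
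there is $\eta>0$ with the following property. If $f\in X^*$, $\|f\|=1$,
$f(z)>d-\eta$, $f(w)>d-\eta$ and $\|w\|<d+\eta$, then $\|w-z\|<\ve$.
\end{lemma}

\begin{proof}
Otherwise there are $w_n$ with $\|w_n-z\|\ge\ve$,
$\limsup\|w_n\|\le d$ and $\liminf\|z+w_n\|\ge2d$. Then $\|w_n\|\to d$
and $\|z+w_n\|\to2d$, a contradiction.
\end{proof}

We also need four standard results. The second one follows from the fact
that metric segments in a strictly convex space are line segments.

\begin{lemma}[see {\cite[Lemma 7]{CO2}}]\label{seq}
If $a_n,b_n\ge0$, $\sum b_n<\infty$ and $a_{n+1}\le(1+b_n)a_n$, then
$\{a_n\}$ has a finite limit.
\end{lemma}

\begin{lemma}\label{strict}
Let $C$ be a closed convex subset of a strictly convex space. The fixed
point set of a nonexpansive mapping $C\to C$ is closed and convex, and
every isometry $C\to C$ is affine.
\end{lemma}

\begin{lemma}[idempotent ultrafilters, see \cite{HS}]\label{ultra}
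There is a free ultrafilter $\cU$ on $\mathbb N$ such that
$\lim_{n\to\cU}\lim_{l\to\cU}w_{n+l}=\lim_{n\to\cU}w_n$ for every
sequence $\{w_n\}$ in a compact Hausdorff space.
\end{lemma}

\begin{lemma}[see \cite{dLG}]\label{eigen}
Let $G$ be a commutative group of linear isometries of a complex Banach
space, all of whose orbits are relatively compact. Then the joint
eigenvectors of $G$ span a dense subspace.
\end{lemma}

\section{Main results}

We start with two estimates that hold in any Banach space. The first
shows that on a convex set the growth of the gauge is irrelevant.

\begin{lemma}\label{gauge}
For every $S:K\to K$ and all $x,y\in K$,
\begin{equation}\label{lip}
\|S^nx-S^ny\|\le\|x-y\|+\nu_n(S)\,(1+\|x-y\|).
\end{equation}
Let $I$ be total asymptotically nonexpansive with constants
$\tilde\mu_n,\tilde\lambda_n$ and gauge $\varphi$, and let $T$ satisfy
\eqref{total}. Then, with $B=\sup_n\nu_n(I)<\infty$,
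\begin{equation}\label{nu}
\nu_n(I)\le\tilde\mu_n\varphi(1)+\tilde\lambda_n,\qquad
\nu_n(T)\le\nu_n(I)+\mu_n\phi(1+B)+\lambda_n.
\end{equation}
In particular, $\nu_n(I)$ and $\nu_n(T)$ tend to $0$, and $T$ is total
asymptotically nonexpansive. If the constants of $I$ and $T$ are
summable, so are $\nu_n(I)$ and $\nu_n(T)$.
\end{lemma}

\begin{proof}
For $x\ne y$, divide $[x,y]\subset K$ into $q=\lceil\|x-y\|\rceil$ equal
segments. Each has length at most $1$, so the triangle inequality gives
$\|S^nx-S^ny\|\le\|x-y\|+q\nu_n(S)$. Since $q\le1+\|x-y\|$, this proves
\eqref{lip}.

The first inequality in \eqref{nu} is immediate. For the second, note
that $\|x-y\|\le1$ implies $\|I^nx-I^ny\|\le\|x-y\|+\nu_n(I)\le1+B$, and
apply \eqref{total}. The remaining assertions follow from \eqref{lip}
and \eqref{nu}.
\end{proof}

From now on we write $\sigma_n=\sum_{i=1}^m\beta_{in}\nu_n(I_i)$. Thus
$\sigma_n\to0$ and
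$$\kappa_n=s_n\sigma_n+\sum_{i=1}^m\alpha_{in}\nu_n(T_i).$$

\begin{lemma}\label{stab}
Let $\{x_n\}_{n\ge N}$ and $\{x_n'\}_{n\ge N}$ be trajectories of an
admissible system, and let $L=1+\sup_n\sigma_n$. Then
\begin{equation}\label{shadow}
1+\|x_n-x_n'\|\le(1+\|x_N-x_N'\|)\exp\Big(L\sum_{j\ge N}\kappa_j\Big),
\qquad n\ge N.
\end{equation}
Moreover, $\lim_n\|x_n-p\|$ exists for every $p\in F$, and the sequences
$x_n$, $y_n$, $I_i^nx_n$, $T_i^ny_n$ are bounded.
\end{lemma}

\begin{proof}
Put $t_n=1+\|x_n-x_n'\|$. By \eqref{lip} we have
$1+\|y_n-y_n'\|\le(1+\sigma_n)t_n$, and then
$$
t_{n+1}\le\alpha_{0n}t_n+\sum_{i=1}^m\alpha_{in}(1+\nu_n(T_i))(1+\sigma_n)t_n
\le(1+L\kappa_n)t_n.
$$
This gives \eqref{shadow}, and $\{t_n\}$ converges by Lemma \ref{seq}.
The constant sequence $p\in F$ is a trajectory, so $\lim_n\|x_n-p\|$
exists. The boundedness assertions now follow from \eqref{lip} with
$y=p$.
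\end{proof}

The next lemma isolates the set on which a compact mapping acts
isometrically.

\begin{lemma}\label{core}
Let $C$ be a closed convex subset of a strictly convex Banach space. Let
$S:C\to C$ be continuous, compact and total asymptotically nonexpansive,
with $F(S)\ne\emptyset$. Then there is a closed convex set $C'$ with
$F(S)\subset C'\subset C$ such that:
\begin{itemize}
\item[(i)] bounded subsets of $C'$ are relatively compact;
\item[(ii)] every continuous mapping $C\to C$ commuting with $S$ maps
$C'$ into itself;
\item[(iii)] $S$ is an isometry on $C'$;
\item[(iv)] $\dist(S^nx,C')\to0$ uniformly on bounded subsets of $C$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $B\subset C$ be bounded. Since $S$ has a fixed point,
$\bigcup_{n\ge0}S^nB$ is bounded by \eqref{lip}. Its image
$O(B)=\bigcup_{n\ge1}S^nB$ is therefore relatively compact. So, with
$\cU$ from Lemma \ref{ultra}, we can define $R:C\to C$ by
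$$Rx=\lim_{n\to\cU}S^nx.$$
By \eqref{lip}, $R$ is nonexpansive. It commutes with every continuous
mapping that commutes with $S$. Since each $S^n$ is continuous,
$R^2x=\lim_{n\to\cU}\lim_{l\to\cU}S^{n+l}x=Rx$.

Put $C'=F(R)=R(C)$. This set is closed and convex by Lemma \ref{strict},
contains $F(S)$, and satisfies (ii). A bounded set $B\subset C'$ lies in
the closure of $O(B)$, which gives (i). For $x\in C'$ we have
$$Sx=\lim_{n\to\cU}S^{n+1}x,\qquad x=\lim_{n\to\cU}S^{n-1}(Sx).$$
By \eqref{lip}, these identities give $\|Sx-Sy\|\le\|x-y\|$ and
$\|x-y\|\le\|Sx-Sy\|$ for $x,y\in C'$. This is (iii).

To prove (iv), fix $x\in C$ and $\ve>0$, and choose $l$ with
$\|S^lx-Rx\|<\ve$. Since $S^nRx\in C'$, we get
$\dist(S^{n+l}x,C')\le\ve+\nu_n(S)(1+\ve)$. Hence
$\dist(S^nx,C')\to0$. Now let $B\subset C$ be bounded, and let
$Z\subset C$ be a finite $\ve$-net of $S(B)$. Then
$$
\sup_{x\in B}\dist(S^{n+1}x,C')\le\ve+\nu_n(S)(1+\ve)+\max_{z\in Z}\dist(S^nz,C'),
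$$
and (iv) follows.
\end{proof}

We can now settle the commuting case.

\begin{theorem}\label{comm}
Fix arbitrary coefficients and a pattern $(r,\tau,\iota)$. The following
statements are equivalent.
\begin{itemize}
\item[(i)] Condition \eqref{test} holds.
\item[(ii)] Whenever $X$ is strictly convex and $S_1,\dots,S_r:K\to K$
are commuting mappings, one of them compact, such that the system
$T_i=S_{\tau(i)}$, $I_i=S_{\iota(i)}$ is admissible, every trajectory
converges strongly to a point of $F$.
\end{itemize}
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(i). Suppose that the series in \eqref{test} converges
for some $\omega\ne(1,\dots,1)$. On the Euclidean plane $K=X=\mathbb C$
put $S_kx=\omega_kx$. This system satisfies the hypotheses of (ii), with
$F=\{0\}$, and $x_{n+1}=P_n(\omega)x_n$. For large $N$ we have
$\prod_{n\ge N}|P_n(\omega)|>0$. So the trajectory with $x_N=1$ does not
tend to $0$.

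(i)$\Rightarrow$(ii). After a translation and a renumbering, we may
assume that $0\in F$ and that $S_1$ is compact. Put $K_0=K$. For
$k=1,\dots,r$, let $K_k$ be the set given by Lemma \ref{core} for the
mapping $S_k$ on $K_{k-1}$. The lemma applies at each stage. Indeed,
$K_{k-1}$ contains $F$ and is invariant under all $S_j$. For $k\ge2$ its
bounded subsets are relatively compact, so $S_k$ is compact on it by
\eqref{lip}.

A trajectory that starts in $K_k$ stays there. We prove, by downward
induction on $k$, that every trajectory in $K_k$ converges to a point of
$F$.

\smallskip
{\it The case $k=r$.} On $K_r$ each $S_j$ is an isometry fixing $0$, and
it is affine by Lemma \ref{strict}. The span of $K_r$ consists of the
vectors $t(x-y)$ with $t\ge0$ and $x,y\in K_r$. Hence the $S_j$ extend
to commuting linear isometries of the closed span $Y$ of $K_r$.

Each $S_j$ maps every compact set $K_r\cap\{\|x\|\le\rho\}$
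isometrically into itself, and therefore onto itself. So the extensions
are surjective, and the group they generate preserves these compact
sets. By linearity and density, all orbits of this group in $Y$ are
relatively compact. The same is true in the complexification
$Y_{\mathbb C}$ with the norm $\|a+ib\|=\max_t\|a\cos t+b\sin t\|$, on
which the group still acts by isometries.

On $K_r$, the $n$th step of \eqref{scheme} is the restriction of a
linear operator $U_n$ on $Y_{\mathbb C}$ with $\|U_n\|\le1$. If
$S_jv=\omega_jv$ for all $j$, where $\omega\in\mathbb T^r$, then
$U_nv=P_n(\omega)v$. Thus $U_n\cdots U_Nv=v$ when $\omega=(1,\dots,1)$,
and otherwise $U_n\cdots U_Nv\to0$ by \eqref{test}. By Lemma \ref{eigen}
and the bound $\|U_n\cdots U_N\|\le1$, for every $x\in Y_{\mathbb C}$
the sequence $U_n\cdots U_Nx$ converges to a vector fixed by all $S_j$.
If $x\in K_r$, this vector lies in $K_r$, hence in $F$.

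\smallskip
{\it The step from $k$ to $k-1$.} Let $\{x_n\}$ be a trajectory in
$K_{k-1}$, and put $D(x)=\dist(x,K_k)$. The function $D$ is convex.
Since $K_k$ is invariant under every $S_j$, \eqref{lip} gives
$$D(S_j^nx)\le D(x)+\nu_n(S_j)(1+D(x)).$$
By Lemma \ref{stab}, the numbers $1+D(x_n)$ and $1+D(y_n)$ have a common
bound $M$. By Lemma \ref{core}(iv),
$\delta_n:=\max\{D(S_k^nx_n),D(S_k^ny_n)\}\to0$. Put
$$a_n=\sum_{\tau(i)=k}\alpha_{in},\qquad b_n=\sum_{\iota(i)=k}\beta_{in},
\qquad t_n=a_n+(s_n-a_n)b_n.$$
Then $D(y_n)\le(1-b_n)D(x_n)+b_n\delta_n+M\sigma_n$, and so
\begin{align}
D(x_{n+1})&\le\alpha_{0n}D(x_n)+a_n\delta_n+(s_n-a_n)D(y_n)
+M\sum_{i=1}^m\alpha_{in}\nu_n(T_i)\nonumber\\
&\le(1-t_n)D(x_n)+t_n\delta_n+M\kappa_n.\label{dist}
\end{align}
Take $\omega_k=-1$ and $\omega_j=1$ for $j\ne k$. Then $P_n(\omega)=1$
for even $n$, while for odd $n$
$$P_n(\omega)=\alpha_{0n}+(s_n-2a_n)(1-2b_n)=1-2t_n+2a_nb_n .$$
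Thus $1-|P_n(\omega)|\le2t_n$, and \eqref{test} yields $\sum t_n=\infty$.
If $\liminf D(x_n)>0$, then \eqref{dist} gives
$D(x_{n+1})\le D(x_n)-ct_n+M\kappa_n$ for some $c>0$ and all large $n$,
which is impossible. Hence $\liminf D(x_n)=0$.

Given $\ve>0$, we can therefore choose $N$ and $x_N'\in K_k$ such that
$\|x_N-x_N'\|\le\ve$ and $\exp(L\sum_{j\ge N}\kappa_j)\le1+\ve$. By the
induction hypothesis, the trajectory $\{x_n'\}_{n\ge N}$ converges to
some $q\in F$. By \eqref{shadow},
$$\limsup_n\|x_n-q\|\le(1+\ve)^2-1.$$
As $\ve$ is arbitrary, $\{x_n\}$ is a Cauchy sequence, and its limit
lies in the closed set $F$.
\end{proof}

We turn to mappings that need not commute. Let $a=\{a_n\}$ be a
nonnegative sequence. Call a set $E\subset\mathbb N$ {\it $a$-small} if
$\sum_{n\in E}a_n<\infty$. We say that $t_n\to t$ {\it along $a$} if
$\{n:|t_n-t|\ge\ve\}$ is $a$-small for every $\ve>0$. The following
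three facts are immediate.
\begin{itemize}
\item Convergence along $a$ implies convergence along $b$ whenever
$b_n=O(a_n)$.
\item If $\liminf a_n>0$, convergence along $a$ is ordinary convergence.
\item If $\sum a_n=\infty$, then finitely many sequences converging
along $a$ converge in the ordinary sense on a common infinite set of
indices.
\end{itemize}

For a trajectory $\{x_n\}$ we use the notation
$$u_{0n}=v_{0n}=x_n,\qquad u_{in}=T_i^ny_n,\qquad v_{in}=I_i^nx_n
\qquad(1\le i\le m).$$
Thus $x_{n+1}=\sum_{j=0}^m\alpha_{jn}u_{jn}$ and
$y_n=\sum_{j=0}^m\beta_{jn}v_{jn}$. We also put $I_0=\id$ and
$$M=1+2\sup_{j,n}\max\{\|u_{jn}\|,\|v_{jn}\|\},$$
which is finite for an admissible system by Lemma \ref{stab}.

\begin{lemma}\label{flat}
Let $\{x_n\}$ be a trajectory of an admissible system with $0\in F$, and
let $d=\lim\|x_n\|>0$. Choose $f_n,g_n\in X^*$ of norm one with
$f_n(x_{n+1})=\|x_{n+1}\|$ and $g_n(y_n)=\|y_n\|$. Then, for
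$0\le j\le m$, the upper limits of $\|y_n\|$, $\|u_{jn}\|$ and
$\|v_{jn}\|$ are at most $d$, and
$$
f_n(u_{jn})\to d\ \text{ along }\alpha_j,\qquad
g_n(v_{jn})\to d\ \text{ along }\gamma_j,\qquad
g_n(y_n)\to d\ \text{ along }s .
$$
\end{lemma}

\begin{proof}
Write $d_n=\|x_n\|$. By \eqref{lip}, for $j\ge0$ and $i\ge1$,
\begin{equation}\label{norms}
\|v_{jn}\|\le d_n+M\nu_n(I_j),\quad \|y_n\|\le d_n+M\sigma_n,\quad
\|u_{in}\|\le\|y_n\|+M\nu_n(T_i).
\end{equation}
This proves the assertion on upper limits.

Put $A_{0n}=d_n-f_n(x_n)$, and
$A_{in}=d_n+M\sigma_n+M\nu_n(T_i)-f_n(u_{in})$ for $i\ge1$. These
numbers are nonnegative, and
$$\sum_{j=0}^m\alpha_{jn}A_{jn}=d_n-d_{n+1}+M\kappa_n.$$
Hence $\sum_n\alpha_{jn}A_{jn}<\infty$. So $A_{jn}\to0$ along
$\alpha_j$, which gives the first limit.

Next, put $B_{jn}=d_n+M\nu_n(I_j)-g_n(v_{jn})\ge0$. From \eqref{norms}
we get
$d_{n+1}\le\alpha_{0n}d_n+s_n\|y_n\|+M\sum_i\alpha_{in}\nu_n(T_i)$.
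Therefore
$$
\sum_{j=0}^m\gamma_{jn}B_{jn}=s_n\big(d_n+M\sigma_n-\|y_n\|\big)
\le d_n-d_{n+1}+M\kappa_n .
$$
Summation over $n$ gives the other two limits in the same way.
\end{proof}

The following proposition is the core of the main theorem.

\begin{proposition}\label{trap}
Let $X$ be locally uniformly convex. Consider an admissible system in
which one mapping, with weight $a$, is compact. Assume that
\begin{itemize}
\item[(i)] the weights $\alpha_i$ and $\gamma_i$, $1\le i\le m$, are
tempered;
\item[(ii)] $\liminf_n\alpha_{kn}>0$ and $\liminf_n\beta_{ln}>0$ for
some $k,l\in\{0,\dots,m\}$;
\item[(iii)] $\sum_n\min\{\pi_n,\pi_{n+1}\}=\infty$, where
$\pi_n=\min\{\alpha_{0n},\gamma_{0n},a_n\}$.
\end{itemize}
Then every trajectory converges strongly, and its limit is fixed by each
mapping whose weight has a divergent sum.
\end{proposition}

\begin{proof}
After a translation, $0\in F$. If $d=\lim\|x_n\|=0$, there is nothing to
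prove. So let $d>0$, and use the notation of Lemma \ref{flat}. By (ii)
we have $s_n=O(\gamma_{ln})$, and so that lemma gives
\begin{equation}\label{pivot}
f_n(u_{kn})\to d,\qquad g_n(v_{ln})\to d\ \text{ along }s .
\end{equation}

\smallskip
{\it Step 1. There are $z\in K$ and an infinite set $E$ such that
$x_n\to z$ and $x_{n+1}\to z$ for $n\in E$. Moreover, $I_lz=z$, and
$T_kz=z$ if $k\ge1$.}

Put $(w_n,\psi_n)=(u_{in},f_n)$ if the compact mapping is $T_i$, and
$(w_n,\psi_n)=(v_{in},g_n)$ if it is $I_i$. By \eqref{lip}, the points
$w_n$ lie in the image of a bounded set under that mapping. So they form
a relatively compact set. Since $\pi_n\le s_n$, Lemma \ref{flat} and
\eqref{pivot} show that the six sequences
$$
\psi_n(w_n),\quad f_n(x_n),\quad g_n(x_n),\quad f_n(u_{kn}),\quad
g_n(v_{ln}),\quad g_n(y_n)
$$
tend to $d$ along $\pi$. Hence they, and their shifts by one, tend to
$d$ along $\min\{\pi_n,\pi_{n+1}\}$. By (iii), there is an infinite set
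$E$ such that all six tend to $d$ in the ordinary sense on $E\cup(E+1)$.

Passing to a subset of $E$, assume that $w_n\to z\in K$ on $E$. Then
$\|z\|=d$, and both $\psi_n(z)$ and $\psi_n(x_n)$ tend to $d$ on $E$. By
Lemma \ref{lur}, $x_n\to z$ on $E$.

Suppose that $x_n\to z$ on some subset of $E\cup(E+1)$. On that subset
$f_n(z)\to d$ and $g_n(z)\to d$, so Lemma \ref{lur} shows that
$x_{n+1}$, $u_{kn}$, $y_n$ and $v_{ln}$ all tend to $z$ there. We apply
this first to $E$ and then to $E+1$. By \eqref{lip}, it follows that
$I_l^nz\to z$ on $E\cup(E+1)$. The continuity of $I_l$ gives
$$I_lz=\lim_{n\in E}I_l(I_l^nz)=\lim_{n\in E}I_l^{n+1}z=z.$$
If $k\ge1$, the same argument, with $y_n$ and $u_{kn}$ in place of $x_n$
and $v_{ln}$, gives $T_kz=z$.

\smallskip
{\it Step 2. Behaviour near $z$.} Let $b$ be a nonnegative sequence.
Call a sequence $\{\xi_n\}\subset X$ {\it $b$-tied} if for every $\ve>0$
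there is $\delta>0$ such that
$$\{n:\ \|x_n-z\|\le\delta,\ \|\xi_n-z\|\ge\ve\}\quad\text{is $b$-small.}$$
We claim that, for $0\le j\le m$:
\begin{itemize}
\item[(a)] $\{v_{jn}\}$ is $\gamma_j$-tied;
\item[(b)] $\{y_n\}$ is $s$-tied;
\item[(c)] $\{u_{jn}\}$ is $\alpha_j$-tied;
\item[(d)] $\{x_{n+1}\}$ is $1$-tied, that is, the corresponding sets
are finite.
\end{itemize}
Fix $\ve>0$, and take $\eta$ from Lemma \ref{lur}.

For (a), let $\delta=\eta/4$. Since $I_lz=z$, for large $n$ the
inequality $\|x_n-z\|\le\delta$ implies $\|v_{ln}-z\|\le\eta/2$. By
Lemma \ref{flat} and \eqref{pivot}, outside a $\gamma_j$-small set we
have
$$g_n(v_{ln})>d-\eta/2,\qquad g_n(v_{jn})>d-\eta,\qquad \|v_{jn}\|<d+\eta.$$
For such large $n$ with $\|x_n-z\|\le\delta$ we get $g_n(z)>d-\eta$, and
hence $\|v_{jn}-z\|<\ve$.

For (b), let $J_n=\{j:\|v_{jn}-z\|\ge\ve/2\}$. If $\|y_n-z\|\ge\ve$,
then $\ve\le\ve/2+M\sum_{j\in J_n}\beta_{jn}$, so that
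$$s_n\le\frac{2M}{\ve}\sum_{j\in J_n}\gamma_{jn}.$$
Thus (b) follows from (a), applied with $\ve/2$.

Statement (c) is trivial for $j=0$. Let $j\ge1$, so that
$\alpha_{jn}\le s_n$. By (b), there is $\delta\le\eta/4$ such that,
outside an $s$-small set, $\|x_n-z\|\le\delta$ implies
$\|y_n-z\|<\eta/4$. For large $n$ we then have $\|u_{kn}-z\|\le\eta/2$,
because either $k=0$ or $T_kz=z$. Now we conclude as in (a), with
$f_n,u_{kn},u_{jn}$ in place of $g_n,v_{ln},v_{jn}$.

Finally, if $\|x_{n+1}-z\|\ge\ve$, then
$1\le(2M/\ve)\sum\alpha_{jn}$, where the sum runs over those $j$ for
which $\|u_{jn}-z\|\ge\ve/2$. So (d) follows from (c).

\smallskip
{\it Step 3. Let $h_n$ be the sum of the weights, at step $n$, of those
among $T_1,\dots,T_m,I_1,\dots,I_m$ that do not fix $z$. Then for some
$\delta>0$ the set
$$Q(\delta)=\{n:\ \|x_{n-1}-z\|\le\delta,\ \|x_n-z\|\le\delta\}$$
is $h$-small.}

It suffices to treat one such mapping $S$, with weight $b$. Since $S$ is
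continuous and $Sz\ne z$, there is $\ve>0$ such that $\|w-z\|<3\ve$
implies $\|Sw-z\|\ge3\ve$ for $w\in K$. Consequently the set
$$G=\{n:\|S^nz-z\|\ge3\ve\}$$
contains at least one of any two consecutive positive integers. If
$n\in G$ is large and $\|w-z\|\le\ve$, then $\|S^nw-z\|\ge\ve$ by
\eqref{lip}. We apply this with $w=x_n$ if $S=I_i$, and with $w=y_n$ if
$S=T_i$. By (a) in the first case, and by (b) and (c) in the second,
there is $\delta_1>0$ such that
$$G_1=\{n\in G:\ \|x_n-z\|\le\delta_1\}\quad\text{is $b$-small.}$$

By (d), there is $\delta\le\delta_1$ such that, for large $n$,
$\|x_n-z\|\le\delta$ implies $\|x_{n+1}-z\|\le\delta_1$. Let
$n\in Q(\delta)$ be large. If $n\in G$, then $n\in G_1$. If $n\notin G$,
then both $n-1$ and $n+1$ belong to $G_1$. Since $b$ is tempered,
\eqref{temp} shows that $Q(\delta)$ is $b$-small.

\smallskip
{\it Step 4. Convergence.} For the mappings that fix $z$ we use
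\eqref{lip}. For the others we bound $\|v_{in}-z\|$ or $\|u_{in}-z\|$ by
$M$. This gives
\begin{align*}
\|y_n-z\|&\le\|x_n-z\|+M\sigma_n+M\sum_{I_iz\ne z}\beta_{in},\\
\|x_{n+1}-z\|&\le\alpha_{0n}\|x_n-z\|+s_n\|y_n-z\|
+M\sum_{i=1}^m\alpha_{in}\nu_n(T_i)+M\sum_{T_iz\ne z}\alpha_{in},
\end{align*}
and therefore
\begin{equation}\label{fejer}
\|x_{n+1}-z\|\le\|x_n-z\|+M(h_n+\kappa_n).
\end{equation}
Let $0<\ve\le\delta$, with $\delta$ from Step 3. By Steps 1 and 3 there
is $n_0$ such that $x_{n_0-1}$ and $x_{n_0}$ are within $\ve/2$ of $z$
and
$$M\sum_{n\in Q(\delta),\,n\ge n_0}h_n+M\sum_{n\ge n_0}\kappa_n\le\ve/2 .$$
In particular $n_0\in Q(\delta)$. If $n_0,\dots,n$ all belong to
$Q(\delta)$, then summing \eqref{fejer} gives $\|x_{n+1}-z\|\le\ve$, and
so $n+1\in Q(\delta)$. By induction, $\|x_n-z\|\le\ve$ and
$n\in Q(\delta)$ for all $n\ge n_0$.

Hence $x_n\to z$ and $\sum_nh_n<\infty$. The latter means that every
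mapping which does not fix $z$ has a summable weight.
\end{proof}

We come to the main theorem.

\begin{theorem}\label{main}
Suppose that all $2m+2$ weights are tempered and that one of the
following conditions holds:
\begin{itemize}
\item[(A)] $\liminf_n\alpha_{0n}>0$ and $\liminf_n\beta_{0n}>0$;
\item[(B)] all coefficients converge, and any two weights are
comparable.
\end{itemize}
Then the following statements are equivalent.
\begin{itemize}
\item[(i)] For every $j=0,\dots,m$,
$$\sum_n\alpha_{jn}=\infty\qquad\text{and}\qquad
\sum_n(1-\alpha_{0n})\beta_{jn}=\infty .$$
\item[(ii)] Whenever $X$ is locally uniformly convex and
$\{T_i,I_i\}_{i=1}^m$ is an admissible system on $K$ containing a
compact mapping, every trajectory of \eqref{scheme} converges strongly
to a point of $F$.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). It is enough to verify hypotheses (ii) and (iii)
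of Proposition \ref{trap}. Hypothesis (ii) holds with $k=l=0$ in case
(A). In case (B) it holds because the limits of the $\alpha_{jn}$ add up
to $1$, and so do the limits of the $\beta_{jn}$.

Let $a$ be the weight of the compact mapping. There is a weight $q$ with
$q_n=O(\pi_n)$. In case (A) take $q=a$, since $a_n\le s_n\le1$. In case
(B) take that one of $\alpha_0,\gamma_0,a$ which is $O$ of the other
two. From \eqref{temp} we obtain
$$q_n\le2C\big(\min\{q_{n-1},q_n\}+\min\{q_n,q_{n+1}\}\big)+c_n.$$
Indeed, this is trivial if $q_n\le\max\{q_{n-1},q_{n+1}\}$, and
otherwise the two minima equal $q_{n-1}$ and $q_{n+1}$. Since
$\sum q_n=\infty$, it follows that $\sum\min\{q_n,q_{n+1}\}=\infty$,
which gives hypothesis (iii).

(ii)$\Rightarrow$(i). Suppose that some weight $b$ is summable. On
$K=X=\mathbb R$, let the following mappings be $-\id$, and let all the
others be $\id$:
\begin{itemize}
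\item $T_i$, if $b=\alpha_i$ with $i\ge1$;
\item $I_i$, if $b=\gamma_i$ with $i\ge1$;
\item all of $T_1,\dots,T_m$, if $b=\alpha_0$;
\item all $2m$ mappings, if $b=\gamma_0$.
\end{itemize}
In each case the system is admissible, its mappings are compact, and
$F=\{0\}$. Moreover, $x_{n+1}=x_n$ for even $n$, and
$|x_{n+1}|=|1-2b_n|\,|x_n|$ for odd $n$. If $N$ is large and $x_N=1$,
then $x_n$ does not tend to $0$.
\end{proof}

\begin{corollary}\label{cor}
Let $X$ be locally uniformly convex. For $1\le i\le m$, let
$I_i:K\to K$ be continuous and total asymptotically nonexpansive, and
let $T_i:K\to K$ be continuous and total asymptotically
$I_i$-nonexpansive, with summable constants and arbitrary gauges.
Suppose that $F\ne\emptyset$ and that one of the mappings is compact. If
{\rm(A)} holds and all weights are tempered and have divergent sums,
then every trajectory converges strongly to a point of $F$. In
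particular, this is so under {\rm(M4)}.
\end{corollary}

\begin{proof}
The system is admissible by Lemma \ref{gauge}, so Theorem \ref{main}
applies. Under (M4), condition (A) holds and all weights are bounded
away from zero.
\end{proof}

\begin{remark}
Corollary \ref{cor} contains the main theorem of \cite{MS}. With
$I_i=\id$ it also contains \cite[Theorem 12]{CO2}. The necessity proofs
in Theorems \ref{comm} and \ref{main} use only isometries. Hence both
criteria remain exact if one requires, as in \cite{MS}, that $T_i$ be
total asymptotically $I_i$-nonexpansive.
\end{remark}

\begin{remark}
For Schu's process \eqref{schu} we have
$1-|P_n(e^{2i\theta})|^2=4a_n(1-a_n)\sin^2n\theta$. So the exact
condition in Theorem \ref{comm} becomes
$$\sum_na_n(1-a_n)\sin^2n\theta=\infty\qquad\text{for all }\theta\in(0,\pi).$$
For example, let $a_n=1/2$ on a set $E$ and $a_n=0$ elsewhere. The
condition fails for $E=\{2^j:j\ge1\}$, as $\theta=\pi/2$ shows. It holds
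for $E=\{2^j+1:j\ge1\}$. Indeed,
$\theta=2(2^j+1)\theta-(2^{j+1}+1)\theta$, so
$\sin((2^j+1)\theta)\to0$ forces $\sin\theta=0$.
\end{remark}

\begin{remark}
Under the hypotheses of Corollary \ref{cor} on the space and the
mappings, with $I_i=\id$, the $T_i$ may be visited in any order. Let
$\{i(j)\}$ take each of the values $1,\dots,m$ infinitely often, and put
$x_{n+1}=\frac12(x_n+T_{i(j)}^nx_n)$ for $n=2j-1$ and $n=2j$. With
$\beta_{0n}=\dots=\beta_{mn}=1/(m+1)$ all weights are tempered, so
$\{x_n\}$ converges to a point of $F$. No bound on the time between two
visits to the same mapping is needed.
\end{remark}

\begin{remark}
Theorem \ref{main} also covers constants that tend to zero arbitrarily
slowly, if the weights are adapted to them. Choose $1=N_0<N_1<\cdots$
with nondecreasing gaps, such that $\nu_n(T_i),\nu_n(I_i)\le2^{-j}$ for
all $i$ whenever $j\ge1$ and $n\ge N_j$. Put
$\beta_{0n}=\dots=\beta_{mn}=1/(m+1)$ and
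$$\alpha_{in}=\frac1{2m(N_{j+1}-N_j)}\qquad(1\le i\le m,\ N_j\le n<N_{j+1}).$$
The weights are monotone and have divergent sums, and both (A) and
\eqref{kappa} hold.
\end{remark}

\begin{remark}
Some condition such as (A) or (B) is needed in Theorem \ref{main}. Let
$m=1$, $K=\mathbb R$, $T_1x=|x|$, $I_1x=-x$ and
$\alpha_{0n}=\alpha_{1n}=1/2$. Let $\{\beta_{1n}\}$ be the periodic
sequence $0,0,1,1,0,0,1,1,\dots$ All four weights are tempered and have
divergent sums, and $F=\{0\}$. Yet $x_n\equiv1$ is a trajectory. We do
not have a criterion that covers noncommuting mappings and completely
arbitrary weights; by Example 2, condition \eqref{test} is not such a
criterion.
\end{remark}

\end{document}
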